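# The cost of conditional unbiasedness in design-free estimation of variance matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** Abadir, Distaso and Žikeš (2014) orthogonalize a $k$-dimensional sample with one part of its $n$ observations, then estimate the variances of the transformed series from the other part. Such estimates are nonnegative and, whatever the distribution, unbiased given the transformation. We ask how much better a procedure with these two properties can be if both of its steps may use all the data. Once symmetrized, every such procedure leaves out a randomly chosen observation. For normal data with eigenvalues bounded by a multiple of their average, $k\to\infty$ and $n=O(k)$, none improves to first order on the trade-off between in-sample orthogonality and precision that is achieved by holding out $o(k)$ observations. An example shows that this range is sharp. When $k=O(n)$ and $n\log n=o(k^{3/2})$, we also find the smallest possible regret, with its exact constant, for normal data and an inverse Wishart prior of weight comparable to $n$. A single split attains it, and it exceeds the regret of linear shrinkage by a factor of order $\sqrt k$.

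**Keywords:** Variance matrices, sample splitting, conditional unbiasedness, lower bounds, inference after selection.

## 1 Introduction

Many estimators of a large variance matrix first choose a basis in which the data are nearly uncorrelated, then estimate one variance for each direction. If the same observations are used for both tasks, the variances are typically biased. Abadir, Distaso and Žikeš (2014), henceforth ADZ, avoid this by giving $m$ observations to the first task and $t=n-m$ to the second. Their method needs no distributional assumption, and their case for its precision rests on the centring that the independence of the two subsamples provides. They also advise against reusing observations, on the basis of a comparison within one family of overlapping subsamples. This leaves open whether a more ingenious form of reuse could keep the centring and be more precise.

One line of subsequent work studies the choice of $t$. Its benchmark is the oracle of Ledoit and Péché (2011) and Ledoit and Wolf (2012), which attaches the true variances to the sample eigenvectors. Lam (2016) shows that splitting can match it to first order when $k$ is proportional to $n$ and the data are linear in i.i.d. variates. Lamrani, Bongiorno and Potters (2025) compute the risk of a single split for normal data and an inverse Wishart variance matrix, and find that the best $t$ is of order $\sqrt k$. Lamrani, Collins and Bouchaud (2025) treat rotationally invariant noise. These papers optimize over splits, and do not bound what other procedures can do.

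A second line, on inference after selection, suggests that splitting should be easy to beat; see the review by Neufeld, Perry and Witten (2026). Cohen and Sackrowitz (1989) recover information from the first subsample while preserving conditional unbiasedness. Fithian, Sun and Taylor (2014) show that tests based on splitting are inadmissible under general conditions, and Panigrahi (2023) justifies such reuse asymptotically without a parametric model.

A third line examines what unbiasedness entails. Spiess (2018) represents unbiased estimators of an average treatment effect as sample-splitting procedures, which is the closest precedent for our Proposition 1. Shah and Li (2026) show that unbiasedness worsens the minimax rate for evaluating the best of several candidates with normal scores.

This paper gives lower bounds for all procedures whose variance estimates are nonnegative and, free of design, unbiased given the chosen basis. They need not split the sample, use eigenvectors or be invariant to rotations. We first characterize them exactly, for every $k$ and $n$. We then evaluate them on normal data with no dominant eigenvalue, as $k\to\infty$. If $n=O(k)$ and $t=o(k)$, a procedure that diagonalizes the sample as well as the split does cannot estimate the variances more precisely, to first order. When $t$ is proportional to $k$ this fails, as we show by an example at the identity matrix. Finally, for $k=O(n)$ and $n\log n=o(k^{3/2})$, the best split is asymptotically optimal in the whole class under an inverse Wishart prior of weight comparable to $n$. Its regret is of order $k^{3/2}/n$, whereas $k/n$ is attainable without the constraint.

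Section 2 presents the characterization and the lower bounds, Section 3 gives the example, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 The lower bounds

We begin by defining the class of procedures and explaining why reuse is ineffective in high dimensions. We then state the trade-off between the two steps, and finally turn it into a bound on mean squared error.

### 2.1 The setup and the main idea behind the bounds

Let $X:=(x_1,\dots,x_n)'$ contain $n\ge2$ i.i.d. observations with mean zero and positive definite $k\times k$ variance matrix $\Sigma$. Knowledge of the mean can only help, so the lower bounds also apply when it is unknown. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\operatorname{dg}A$ for the diagonal part of $A$, and $\operatorname{off}A:=A-\operatorname{dg}A$. The sample without $x_j$ is $X_{-j}$.

A *procedure* is a measurable, possibly randomized, rule that turns $X$ into an orthogonal matrix $U=(u_1,\dots,u_k)$ and a diagonal matrix $\tilde\Lambda$ with elements $\tilde\lambda_i\ge0$. The true variances of the transformed series form $D:=\operatorname{dg}(U'\Sigma U)$. The error of the implied estimator of $\Sigma$ has one component for each step:

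$$\|U\tilde\Lambda U'-\Sigma\|^2=\|\operatorname{off}(U'\Sigma U)\|^2+\|\tilde\Lambda-D\|^2. \tag{1}$$

The *split with hold-out $t$* partitions $X$ into blocks $X_1$ and $X_2$ of $m$ and $t$ rows, and takes

$$U=\hat P_1,\qquad \tilde\Lambda=t^{-1}\operatorname{dg}(\hat P_1'X_2'X_2\hat P_1). \tag{2}$$

Here $\hat P_1$ contains the eigenvectors of $X_1'X_1$ in decreasing order of the eigenvalues, with ties resolved by a fixed rule. These are the two steps of ADZ, without de-meaning.

Let $\mathcal F$ be the set of laws whose density with respect to $\mathrm N(0,I_k)$ is an even function with values in $[1/2,2]$. We call a procedure *centred* if

$$\mathrm E(\tilde\Lambda\mid U)=D\quad\text{under every law in }\mathcal F. \tag{3}$$

This is a weak form of being design-free, since all these laws are symmetric and have densities and moments of every order. The split satisfies (3). So does its de-meaned version, if the divisor is $t-1$.

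The argument has two stages. First, (3) forces $U$ to be independent of one observation $x_J$. This alone costs little, because the index $J$ may be hard to recover from $(X,U)$, in which case one can average over all its plausible values. Second, in high dimensions $J$ is expensive to hide. An observation that is independent of $U$ leaves a recognizable trace in $\operatorname{off}(U'X'XU)$, and the traces of different observations are nearly orthogonal. Making $t$ indices plausible therefore costs as much as holding out $t$ observations. Detecting the use of an observation by a correlation is an idea from the privacy literature; see Dwork, Smith, Steinke, Ullman and Vadhan (2015).

### 2.2 The structure of centred procedures and the trade-off between their steps

To *symmetrize* a procedure, apply it after permuting the observations and changing their signs, uniformly at random. Under any symmetric law, this leaves the joint law of $(X'X,U,\tilde\Lambda)$ unchanged. It therefore preserves (3) and all the criteria used below.

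**Proposition 1** *For any $k$ and $n$, and any symmetrized centred procedure, there is a Markov kernel $K_0$ from samples of size $n-1$ to orthogonal matrices with the following property. Under every law with a density, $(X,U)$ can be generated by drawing $J$ uniformly from $\{1,\dots,n\}$, independently of $X$, and then drawing $U$ from $K_0(X_{-J},\cdot)$. Moreover,*

$$\mathrm E(\tilde\Lambda\mid X,U)=\sum_{j=1}^n\Pr(J=j\mid X,U)\operatorname{dg}(U'x_jx_j'U). \tag{4}$$

*Conversely, any kernel $K_0$, with $\tilde\Lambda$ set equal to the right side of (4), defines a centred procedure.*

The weights in (4) may depend on all the data in an arbitrarily complicated way, so the class is much larger than that of splits. To compare its members, define

$$\tau:=\frac{\|\operatorname{off}(U'X'XU)\|^2}{(\operatorname{tr}\Sigma)^2},\qquad T:=\mathrm E\tau,\qquad V:=\mathrm E\,\frac{\|\tilde\Lambda-D\|^2}{\|D\|^2}.$$

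Thus $T$ measures the failure of the first step to orthogonalize the sample, and $V$ is the relative error of the second step. Identity (8) below relates $T$ to orthogonality in the population. We evaluate both criteria under

$$x_j\sim\mathrm N(0,\Sigma),\qquad \lambda_{\max}(\Sigma)\le\kappa\operatorname{tr}(\Sigma)/k, \tag{5}$$

where $\kappa$ is a fixed constant.

**Proposition 2** *Assume (5) and let $k\to\infty$. Any sequence of centred procedures with $(1+T)\log(2+n/k)=o(k)$ satisfies*

$$\liminf\,TV\ge2. \tag{6}$$

*The split with hold-out $t$ has $V=2/t$ and $T=t\,(1+O(t/k))$, so it has $TV\to2$ whenever $t=o(k)$.*

For $n=O(k)$, the condition reduces to $T=o(k)$. The bound holds at each sequence of variance matrices, even for a procedure tuned to that sequence.

In this range of $k$ and $n$, no centred procedure can take $U$ to be the eigenvector matrix $\hat P$ of $X'X$, since it would have $T=0$. ADZ's final estimator recombines $\tilde\Lambda$ with the full-sample eigenvectors and averages over splits. Our bounds do not limit its risk. They show that refinements of this kind must give up (3) if they are to cross the frontier (6).

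### 2.3 The smallest attainable regret

For normal data, define the regret of a procedure relative to the oracle by

$$\rho(\Sigma):=\mathrm E\|U\tilde\Lambda U'-\Sigma\|^2-\mathrm E\|\hat P\operatorname{dg}(\hat P'\Sigma\hat P)\hat P'-\Sigma\|^2 .$$

Let $\Sigma^{-1}$ have a Wishart prior with $\nu+k+1$ degrees of freedom and scale $I_k/\nu$, for an integer $\nu>2$. Then $\mathrm E\Sigma=I_k$, and the prior has the weight of $\nu$ observations. Let $R$ be the prior mean of $\rho(\Sigma)$, and put

$$N:=\nu+n,\qquad \mu:=1+\frac{kn}{\nu N},\qquad R_*:=\frac{2\sqrt{2\mu}\;k^{3/2}}{N}. \tag{7}$$

We show in the Appendix that every procedure satisfies the exact identity

$$R=\mathrm E\|\tilde\Lambda-D\|^2+\frac{\mathrm E\|\operatorname{off}(U'X'XU)\|^2}{N(N-2)}, \tag{8}$$

where the expectations include the prior. The last term equals the mean excess of $\|\operatorname{off}(U'\Sigma U)\|^2$ over $\|\operatorname{off}(\hat P'\Sigma\hat P)\|^2$.

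**Proposition 3** *Let the data be normal, and let $n\to\infty$ with $k=O(n)$ and $n\log n=o(k^{3/2})$.*

1. *If $\nu/n$ is bounded away from zero and infinity, the infimum of $R$ over all centred procedures is $R_*(1+o(1))$. It is attained asymptotically by the split with $t=\lceil N\sqrt{2\mu/k}\,\rceil$.*
2. *For any $0<a_1<1<a_2$ there is $c>0$ such that, for all large $n$, every centred procedure has $\rho(\Sigma)\ge ck^{3/2}/n$ at some $\Sigma$ whose eigenvalues lie in $[a_1,a_2]$.*

For $k$ proportional to $n$, the performance of the split in part 1 is essentially the calculation of Lamrani, Bongiorno and Potters (2025). The matching lower bound is what is new.

For comparison, the posterior mean $\bar\Sigma:=(\nu I_k+X'X)/N$ is a linear shrinkage estimator with $R\sim2\mu k/N$. Requiring (3) therefore multiplies its regret by $\sqrt{2k/\mu}\,(1+o(1))$.

## 3 An example in which reuse helps

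The restriction $T=o(k)$ cannot be removed from Proposition 2. Start from the split (2), index the held-out observations by $j=1,\dots,t$, and group the coordinates of $\hat P_1'x_j$ into $\lfloor k/2\rfloor$ consecutive pairs. If pair $b$ of observation $j$ is $(z_1,z_2)$, put

$$\xi_{jb}:=\big((z_1^2-z_2^2)/2,\;z_1z_2\big)',\qquad w_b:=t^{-1/2}\sum_{j=1}^t\xi_{jb}.$$

Let $e_\theta:=(\cos\theta,\sin\theta)'$ and fix $\epsilon\in(0,1/4]$. Define

$$q(\theta\mid w):=1+\epsilon\{\cos(e_{\theta+\pi/2}'w)-\cos(e_\theta'w)\}.$$

This is a density with respect to the uniform law of $\theta$ on $[0,2\pi)$, with values in $[1/2,3/2]$.

Draw $J$ uniformly from $\{1,\dots,t\}$. Independently for each pair, draw $\theta_b$ from $q(\cdot\mid w_b-\xi_{Jb}/\sqrt t)$, and rotate the corresponding two columns of $\hat P_1$ by $\theta_b/2$. Call the result $U$, and set

$$\tilde\Lambda:=\sum_{j=1}^t\pi_j\operatorname{dg}(U'x_jx_j'U),\qquad \pi_j\propto\prod_b q(\theta_b\mid w_b-\xi_{jb}/\sqrt t),\qquad\sum_j\pi_j=1. \tag{9}$$

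**Proposition 4** *Procedure (9) satisfies $\mathrm E(\tilde\Lambda\mid U)=D$ under every law with mean zero and finite variance. For each $\delta>0$, there are $\epsilon,\eta>0$ such that, if $x_j\sim\mathrm N(0,I_k)$, $k\to\infty$, $t\ge\delta k$ and $n=o(kt)$, then*

$$\limsup T/t\le1\qquad\text{and}\qquad\limsup tV\le2-\eta .$$

At the same law, the split has $T=t(1-1/k)$ and $V=2/t$. Hence, for $\Sigma=I_k$ and $n=O(k)$, splitting is unimprovable to first order if and only if $t=o(k)$.

The rotation favours directions in which the held-out variances deviate more than usual, so that an unbiased estimator has to shrink those deviations. Fithian, Sun and Taylor (2014) remark that conditioning on a selection can increase information at particular parameter values, and this is an instance of it. The relative gain is of order $\epsilon$, while the unequal weights in (9) cost at most order $\epsilon^2k/t$. This explains why the threshold lies at $t$ proportional to $k$.

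## 4 Conclusion

We have compared the two steps of ADZ with all nonnegative procedures that share their design-free centring. For normal data satisfying (5), with $k\to\infty$ and $n=O(k)$, their advice against reuse is asymptotically exact when the hold-out is small relative to the dimension. It can fail when the two are comparable. Under the assumptions of Proposition 3, the optimal hold-out lies in the first range, so a single split is the best centred procedure.

The bounds rely on (3) holding exactly. We have not determined how they weaken if a small conditional bias is allowed, nor the best value of $TV$ when $T$ is of order $k$ or larger.

## Appendix: Proofs

**Proof of Proposition 1.** Call a function of $d$ observations *invariant* if it is unchanged by permutations and sign changes. We use a version of the completeness theorem of Halmos (1946): an integrable invariant function with mean zero under every law in $\mathcal F$ vanishes almost everywhere.

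To verify this, take symmetric Borel sets $A_1,\dots,A_d$ and the density proportional to $1+\sum_la_l1_{A_l}$, with $0\le a_l\le1/d$. The unnormalized mean is a polynomial in the $a_l$ that vanishes identically. Its coefficient on $a_1\cdots a_d$ is $d!$ times the standard normal integral of the function over $A_1\times\dots\times A_d$. By sign invariance, the integral then vanishes over all product sets.

For Borel subsets $B$ of the orthogonal group $\mathcal O$, define the invariant functions

$$K(X,B):=\Pr(U\in B\mid X),\qquad L_i(X,B):=\mathrm E(\tilde\lambda_i1_{U\in B}\mid X),\qquad L:=\sum_iL_i .$$

Taking traces in (3) gives $\mathrm EL(X,B)=\mathrm E\|x_1\|^2\,\mathrm EK(X,B)$ on $\mathcal F$. By completeness, $L(X,\mathcal O)=\|X\|^2/n$ almost everywhere. With an additional observation $x_0$, completeness also gives, almost everywhere,

$$L(X,B)+\sum_{j=1}^nL((X_{-j},x_0),B)=\|x_0\|^2K(X,B)+\sum_{j=1}^n\|x_j\|^2K((X_{-j},x_0),B). \tag{10}$$

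Let $\mathrm E_r$ integrate $x_0$ against $\mathrm N(0,I_k)$ conditioned on $\|x_0\|>r$, and let $\sigma_r:=\mathrm E_r\|x_0\|^2\ge r^2$. For a sample $Z$ of size $n-1$, put

$$K_r(Z,B):=n\sigma_r^{-1}\mathrm E_rL((Z,x_0),B).$$

This is a nonnegative measure in $B$, because $\tilde\lambda_i\ge0$, and its mass is $1+\|Z\|^2/\sigma_r$. By (10),

$$\frac1n\sum_jK_r(X_{-j},B)-K(X,B)=\frac1{\sigma_r}\Big\{\sum_j\|x_j\|^2\mathrm E_rK((X_{-j},x_0),B)-L(X,B)\Big\}.$$

Multiply by the standard normal law of $X$ to obtain measures in $(X,U)$. The right side then has total variation at most $(n+1)k/\sigma_r$, which tends to zero as $r\to\infty$.

The corresponding measures in $(Z,U)$ defined by $K_r$ are tight, since $\mathcal O$ is compact and their $Z$-marginals converge to the standard normal law. Disintegrating a weak limit point gives a Markov kernel $K_0$, which we may take to be invariant. Testing against bounded continuous functions yields

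$$K(X,\cdot)=\frac1n\sum_jK_0(X_{-j},\cdot)$$

almost everywhere, which is the first claim.

Next, both $L_i(X,B)$ and $n^{-1}\sum_j\int_B(u_i'x_j)^2K_0(X_{-j},dU)$ are invariant, and both have mean $\mathrm E(u_i'\Sigma u_i1_{U\in B})$ on $\mathcal F$. They are therefore equal almost everywhere, simultaneously for $B$ in a countable generating algebra. This proves (4). All exceptional sets are Lebesgue-null, so the conclusions hold under any law with a density.

For the converse, $\Pr(J=j\mid X,U)$ is the density of $K_0(X_{-j},\cdot)$ with respect to $\sum_lK_0(X_{-l},\cdot)$, so it does not involve the unknown law. Since $x_J$ is independent of $U$, iterated expectations give (3). □

The next lemma is the main step for both lower bounds. For a symmetrized centred procedure, let $g$ be the vector of diagonal elements of

$$\{\mathrm E(\tilde\Lambda\mid X,U)-D\}/(\sqrt2\,\|D\|).$$

**Lemma 1** *Let $k\to\infty$, and let $s\ge1$ satisfy $s\log(2+n/k)=o(k)$. Uniformly over symmetrized centred procedures and laws satisfying (5),*

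$$\mathrm E\big[(1-\|g\|\sqrt\tau)_+\,1_{\tau\le s}\big]\to0 .$$

**Proof.** We construct a vector $h$, determined by $(X,U)$ and $\Sigma$, such that $\|h\|^2$ is at most about $\tau$ and $g'h$ is at least about one. Fix $\epsilon\in(0,1/10)$. All estimates below depend only on $k,n,s,\kappa$ and $\epsilon$.

*Step 1: the omitted observation.* Put

$$y_j:=\frac{U'x_j}{\sqrt{\operatorname{tr}\Sigma}},\qquad C:=\frac{U'\Sigma U}{\operatorname{tr}\Sigma},\qquad \phi_j:=\frac{(y_{ji}^2-C_{ii})_{i=1}^k}{\sqrt2\,\|\operatorname{dg}C\|}.$$

By Proposition 1, $g=\mathrm E(\phi_J\mid X,U)$. Given the $\sigma$-field $\mathcal G$ generated by $(J,X_{-J},U)$, we have $y_J\sim\mathrm N(0,C)$. Note that $\operatorname{tr}C=1$, $\lambda_{\max}(C)\le\kappa/k$ and $1/k\le\|\operatorname{dg}C\|^2\le\|C\|^2\le\kappa/k$. Conditionally on $\mathcal G$, the following hold.

(a) The matrix $\mathrm E\phi_J\phi_J'$ has elements $C_{il}^2/\|\operatorname{dg}C\|^2$. Its trace is one, and its largest eigenvalue is at most $\kappa^2/k$ by Schur's inequality for Hadamard products.

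(b) $\operatorname{var}\|\phi_J\|^2\le40\kappa^2/k$. This follows from the Gaussian Poincaré inequality, since the gradient of $\|\phi_J\|^2$ in $y_J$ has mean square $40\sum_iC_{ii}^3/\|\operatorname{dg}C\|^4\le40\kappa$.

(c) $\|\operatorname{off}(y_Jy_J')\|^2=\|y_J\|^4-\sum_iy_{Ji}^4\to1$ in probability.

(d) For a symmetric matrix $A$, $\mathrm E(y_J'Ay_J)^2=(\operatorname{tr}AC)^2+2\operatorname{tr}(ACAC)\le3\kappa\|A\|^2/k$.

(e) For a vector $v$, the variable $v'\operatorname{off}(y_Jy_J')v=(v'y_J)^2-\sum_iv_i^2y_{Ji}^2$ has root mean square at most $2\sqrt3\,\kappa\|v\|^2/k$.

*Step 2: counting traces.* Let $r:=\lceil50s\rceil$. Let $\mathcal R$ be the event that the Gram matrix of any $r$ or fewer of the $y_j$ has all its eigenvalues in $[1-\epsilon,1+\epsilon]$. This event does not involve $U$.

For a fixed unit vector $a$, we have $X'a\sim\mathrm N(0,\Sigma)$. By Bernstein's inequality, $\|X'a\|^2/\operatorname{tr}\Sigma$ differs from one by more than $\epsilon/2$ with probability at most $2\exp(-c\epsilon^2k/\kappa)$, for an absolute $c>0$. Take a $1/4$-net of the unit sphere on each support of size $r':=\min(r,n)$. These nets have at most $(9en/r')^{r'}$ points in total, and

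$$r'\log(9en/r')\le r'\log(9ek/r')+r'\log(2+n/k)=o(k).$$

A union bound gives $\Pr(\mathcal R)\to1$.

Now let $A$ be symmetric and $\beta>0$. On $\mathcal R$, any set $I$ of at most $r$ indices with $y_l'Ay_l\ge\beta$ satisfies

$$\beta|I|\le\|A\|\,\Big\|\sum_{l\in I}y_ly_l'\Big\|\le(1+\epsilon)\|A\|\sqrt{|I|}.$$

Consequently, whenever the right side below is less than $r$,

$$\#\{l:y_l'Ay_l\ge\beta\}\le(1+\epsilon)^2\|A\|^2/\beta^2. \tag{11}$$

Put $M:=\operatorname{off}(\sum_ly_ly_l')$, so that $\|M\|^2=\tau$, and $M_0:=M-\operatorname{off}(y_Jy_J')$. Let $\mathcal A:=\mathcal R\cap\{\tau\le s\}$. Let $\mathcal A_0$ be the event that $\|M_0\|\le3\sqrt s$ and that the condition defining $\mathcal R$ holds for the indices other than $J$. Then $\mathcal A$ is determined by $(X,U)$, $\mathcal A_0\in\mathcal G$, and $\mathcal A\subset\mathcal A_0$. By the argument for (11), the $\mathcal G$-measurable set

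$$I_0:=\{l\ne J:y_l'M_0y_l\ge1/2\}$$

has at most $44s<r$ elements on $\mathcal A_0$.

*Step 3: the test vector.* For weights $c=(c_1,\dots,c_n)\in[0,1]^n$, let $h(c)$ minimize

$$\tfrac12\|h\|^2+\sum_lc_l(1-\phi_l'h)_+ .$$

The first-order condition is $h(c)=\sum_l\alpha_l\phi_l$ with $0\le\alpha_l\le c_l$, where $\alpha_l=c_l$ if $\phi_l'h(c)<1$ and $\alpha_l=0$ if $\phi_l'h(c)>1$. We have

$$\|h(c)\|^2\le\sum_lc_l,\qquad\|h(c)-h(\tilde c)\|\le\sum_l|c_l-\tilde c_l|\,\|\phi_l\|. \tag{12}$$

The first inequality follows from $\|h(c)\|^2=\sum_l\alpha_l\phi_l'h(c)$. The second follows by adding the strong-convexity inequalities of the two objectives, as in the stability analysis of support vector machines by Bousquet and Elisseeff (2002).

Let $\chi$ equal zero below $1-2\epsilon$, equal one above $1-\epsilon$, and be linear in between. Choose

$$c_l:=\chi(y_l'My_l)\,1_{\|\phi_l\|\le2},\qquad h:=h(c).$$

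This vector does not depend on $J$. By (11) and (12),

$$\|h\|\le\frac{1+\epsilon}{1-2\epsilon}\sqrt\tau\qquad\text{on }\mathcal A. \tag{13}$$

*Step 4: removing the influence of $x_J$ on the other weights.* Let $h_0$ be the minimizer with weights $\chi(y_l'M_0y_l)1_{\|\phi_l\|\le2}$ for $l\ne J$, and weight zero for $J$. Let $h_1$ use the same weights for $l\ne J$, and $c_J$ for $J$. Then $h_0$ is $\mathcal G$-measurable and lies in $H:=\operatorname{span}\{\phi_l:l\in I_0\}$. By (12), $\|h_0\|^2\le|I_0|$ and $\|h_1-h_0\|\le2$.

On $\mathcal A$, any $l\notin I_0\cup\{J\}$ has

$$y_l'My_l\le y_l'M_0y_l+(y_l'y_J)^2<\tfrac12+\epsilon^2,$$

so its weight is zero in both $h$ and $h_1$. Hence, on $\mathcal A$,

$$\|h-h_1\|\le\Delta:=\frac2\epsilon\sum_{l\in I_0}|y_l'\operatorname{off}(y_Jy_J')y_l|. \tag{14}$$

By (a), (e) and the Cauchy–Schwarz inequality, $\mathrm E(\|\phi_J\|\Delta1_{\mathcal A_0})=O(s/k)\to0$.

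*Step 5: the value of $\phi_J'h$.* Let $p$ be the orthogonal projection of $\phi_J$ on $H$. On $\mathcal A_0$, fact (a) bounds both $\mathrm E(\|p\|^2\mid\mathcal G)$ and $\mathrm E((\phi_J'h_0)^2\mid\mathcal G)$ by $r\kappa^2/k\to0$. Also,

$$y_J'My_J=\|\operatorname{off}(y_Jy_J')\|^2+y_J'M_0y_J,$$

so (b), (c) and (d) give $\Pr(\mathcal A_0\cap\{c_J\ne1\})\to0$.

Suppose that $c_J=1$ and $\phi_J'h_1<1$. The first-order condition then gives $h_1-\phi_J\in H$, and therefore

$$\phi_J'h_1=(\phi_J-p)'h_1+p'h_0+p'(h_1-h_0)\ge\|\phi_J\|^2-\|p\|^2+\phi_J'h_0-2\|p\|.$$

Thus, whenever $c_J=1$,

$$(1-\phi_J'h_1)_+\le\big|1-\|\phi_J\|^2\big|+\|p\|^2+2\|p\|+|\phi_J'h_0|,$$

and the expectation of the right side over $\mathcal A_0$ tends to zero. When $c_J\ne1$, use instead the bound $1+|\phi_J'h_0|+2\|\phi_J\|$, which has bounded mean square on $\mathcal A_0$. Together with (14), this proves

$$\mathrm E[(1-\phi_J'h)_+1_{\mathcal A}]\to0 .$$

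Since $h$ and $\mathcal A$ are determined by $(X,U)$, Jensen's inequality gives $\mathrm E[(1-g'h)_+1_{\mathcal A}]\to0$. By (13), $(1-\|g\|\sqrt\tau)_+\le(1-g'h)_++3\epsilon$ on $\mathcal A$. The lemma follows because $\Pr(\mathcal R)\to1$ and $\epsilon$ is arbitrary. □

**Proof of Proposition 2.** Symmetrize the procedure, and choose $s$ as in Lemma 1 with $s/(1+T)\to\infty$. Markov's inequality gives $\Pr(\tau>s)\to0$, so the lemma implies $\liminf\mathrm E(\|g\|\sqrt\tau)\ge1$. In particular, $T>0$ eventually. By Jensen's inequality, $V\ge2\mathrm E\|g\|^2$. Hence $TV\ge2\{\mathrm E(\|g\|\sqrt\tau)\}^2$, which proves (6).

For the split, $t\tilde\lambda_i/D_{ii}$ is $\chi^2_t$ given $X_1$, so $V=2/t$. Only $X_2$ contributes to $\tau$, and normal fourth moments give

$$T=t\,\mathrm E(1+2\|C\|^2-3\|\operatorname{dg}C\|^2)+t(t-1)\,\mathrm E\|\operatorname{off}C\|^2 .$$

The claim follows from $\|C\|^2\le\kappa/k$. □

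**Proof of Proposition 3.** Expectations now include the prior.

*Step 1: identity (8).* Given $X$, the matrix $\Sigma$ is independent of $U$, and $\Sigma^{-1}$ is Wishart with $N+k+1$ degrees of freedom and scale $(N\bar\Sigma)^{-1}$. For a unit vector $u$, the variable $u'\Sigma u$ is then distributed as $Nu'\bar\Sigma u/\chi^2_{N+2}$ (Muirhead, 1982, Theorem 3.2.12). Its mean is $u'\bar\Sigma u$ and its variance is $2(u'\bar\Sigma u)^2/(N-2)$. It follows that

$$\mathrm E(\|D\|^2\mid X,U)=\frac N{N-2}\Big\{\|\bar\Sigma\|^2-\frac{\|\operatorname{off}(U'X'XU)\|^2}{N^2}\Big\}, \tag{15}$$

$$\mathrm E\|D-\operatorname{dg}(U'\bar\Sigma U)\|^2\le\frac{2\,\mathrm E\|\bar\Sigma\|^2}{N-2}, \tag{16}$$

with equality in (16) for $U=\hat P$. Since $\|\operatorname{off}(U'\Sigma U)\|^2=\|\Sigma\|^2-\|D\|^2$, applying (15) to $U$ and to $\hat P$ and using (1) proves (8).

*Step 2: facts about the prior.* The singular values of a $d\times k$ standard normal matrix, with $d\ge k$, all lie within $\sqrt k+v$ of $\sqrt d$ with probability at least $1-2e^{-v^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $d=\nu+k+1$, and let $v$ be a small multiple of $\sqrt\nu$. There are then constants $0<a_1<a_2$ such that the event $\mathcal S$, that all the eigenvalues of $\Sigma$ lie in $[a_1,a_2]$, fails with probability exponentially small in $n$. Any prescribed $a_1<1<a_2$ will do if $\nu/n$ is a sufficiently large constant.

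The inverse Wishart covariances (von Rosen, 1988) are

$$\operatorname{cov}(\Sigma_{ij},\Sigma_{lp})=\frac{2\delta_{ij}\delta_{lp}+\nu(\delta_{il}\delta_{jp}+\delta_{ip}\delta_{jl})}{(\nu+1)(\nu-2)}.$$

They give $\operatorname{var}(\operatorname{tr}\Sigma)=O(1)$ and $\mathrm E\|\Sigma-I_k\|^2\sim k^2/\nu$. As $\bar\Sigma$ is the posterior mean,

$$\mathrm E\|\bar\Sigma\|^2=\mathrm E\operatorname{tr}(\bar\Sigma\Sigma)=k+\frac nN\mathrm E\|\Sigma-I_k\|^2\sim\mu k. \tag{17}$$

With (16), this verifies the regret of $\bar\Sigma$ stated in Section 2.3.

Apply the theorem of Marčenko and Pastur (1967) to $\Sigma^{-1}$, along subsequences on which $k/\nu$ converges. Since $\Pr(\mathcal S)\to1$, it gives $\|\Sigma\|^2=k+k^2/\nu+o_p(k)$. On $\mathcal S$, the usual Wishart moment formulas give $\operatorname{tr}(X'X/n)=\operatorname{tr}\Sigma+o_p(k)$ and $\|X'X/n\|^2=\|\Sigma\|^2+(\operatorname{tr}\Sigma)^2/n+o_p(k)$. Therefore

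$$\|\bar\Sigma\|^2=k+\frac{n^2}{N^2}\Big(\frac{k^2}\nu+\frac{k^2}n\Big)+o_p(k)=\mu k+o_p(k). \tag{18}$$

*Step 3: the lower bound.* Symmetrize the procedure. Let $R_{\mathcal S}\le R$ be the right side of (8) with its first expectation restricted to $\mathcal S$. We show that $\liminf R_{\mathcal S}/R_*\ge1$, for which it suffices to consider a subsequence with $R_{\mathcal S}\le R_*$.

Along it, $\mathrm E\{(\operatorname{tr}\Sigma)^2\tau\}\le N^2R_*$, so $\tau=O_p(n/\sqrt k)$. Our assumptions allow an $s$ in Lemma 1 with $s\sqrt k/n\to\infty$. Applying the lemma conditionally on $\Sigma$ in $\mathcal S$, with $\kappa=a_2/a_1$, gives $\|g\|\sqrt\tau\ge1-o_p(1)$.

Moreover, $\mathrm E\|\operatorname{off}(U'\bar\Sigma U)\|^2\le R_*=o(k)$. By (16) and (18), it follows that $\|D\|=\sqrt{\mu k}\,(1+o_p(1))$. Jensen's inequality, the inequality of arithmetic and geometric means, and Fatou's lemma now yield

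$$R_{\mathcal S}\ge\mathrm E\Big[1_{\mathcal S}\Big\{2\|D\|^2\|g\|^2+\frac{(\operatorname{tr}\Sigma)^2\tau}{N^2}\Big\}\Big]\ge\frac{2\sqrt2}N\,\mathrm E\big[1_{\mathcal S}\|D\|(\operatorname{tr}\Sigma)\|g\|\sqrt\tau\big]\ge(1-o(1))R_* .$$

*Step 4: the split.* By (15) and (17),

$$\mathrm E\|\tilde\Lambda-D\|^2=2\,\mathrm E\|D\|^2/t\le(1+o(1))\,2\mu k/t.$$

For $t=o(k)$, we also have

$$\mathrm E\|\operatorname{off}(U'X'XU)\|^2\le\mathrm E\|X_2'X_2\|^2=t\,\mathrm E(\operatorname{tr}\Sigma)^2+t(t+1)\mathrm E\|\Sigma\|^2\sim tk^2 .$$

Thus $R\le(1+o(1))(2\mu k/t+tk^2/N^2)$. The stated $t$ tends to infinity, is $o(k)$, and makes this bound asymptotic to $R_*$. This proves part 1.

*Step 5: part 2.* Choose $\nu$ so that Step 2 applies to the given $a_1$ and $a_2$. By (1) and (15),

$$\mathrm E\{\rho(\Sigma)1_{\mathcal S}\}\ge R_{\mathcal S}-\mathrm E(\|\Sigma\|^21_{\mathcal S^c}).$$

The last term tends to zero by the Cauchy–Schwarz inequality, because $\mathrm E\|\Sigma\|^4\le\mathrm E(\operatorname{tr}\Sigma)^4\le k^4\mathrm E\Sigma_{11}^4=O(k^4)$. Since $R_*\to\infty$, the supremum of $\rho$ over $\mathcal S$ is at least $(1-o(1))R_*$. □

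**Proof of Proposition 4.** The vector $w_b-\xi_{Jb}/\sqrt t$ does not involve $x_J$, so $x_J$ is independent of $U$. The weights $\pi_j$ are the conditional probabilities of $J=j$ given the data and the angles. Iterated expectations prove the first claim. From now on, $\Sigma=I_k$, and the held-out vectors $\hat P_1'x_j$ are i.i.d. standard normal.

*Step 1: the value of $T$.* Let $l_1\ge\dots\ge l_k$ be the eigenvalues of $X_1'X_1$. The rotations give

$$\|\operatorname{off}(U'X_1'X_1U)\|^2\le\sum_b(l_{2b-1}-l_{2b})^2\le(l_1-l_k)^2 .$$

Its mean is $O(mk+k^2)$, by the singular-value bound quoted above applied to $X_1$ or its transpose. Also,

$$\mathrm E\|\operatorname{off}(U'X_2'X_2U)\|^2\le\mathrm E\|X_2'X_2-tI_k\|^2=tk(k+1).$$

Hence $\sqrt T\le\sqrt{t(1+1/k)}+O(\sqrt{1+n/k})=\sqrt t\,(1+o(1))$.

*Step 2: reduction to one pair.* Fix a pair, drop its index, and put $\zeta_j:=(z_1^2+z_2^2)/2-1$ for observation $j$. The vector $(\zeta_j,\xi_j')'$ has mean zero and variance $I_3$. After the rotation, the two squared coordinates are $1+\zeta_j\pm e_\theta'\xi_j$. For even $k$, therefore,

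$$V=\mathrm E\Big(\sum_j\pi_j\zeta_j\Big)^2+\mathrm E\Big(\sum_j\pi_je_\theta'\xi_j\Big)^2. \tag{19}$$

Write $q_j:=q(\theta\mid w-\xi_j/\sqrt t)$, and let $Q_j$ be the product of the corresponding factors over the other pairs. Put $\omega_j:=Q_j/\sum_lQ_l$. These are the probabilities of $J=j$ given the data and angles of the other pairs. They are exchangeable and independent of the data of the fixed pair.

*Step 3: the dispersion of the weights.* Let $\gamma:=t\,\mathrm E\sum_j\omega_j^2-1$. Let $\mathrm E_0$ treat all the angles as independent uniform variables, and write $\bar Q$ for the average of the $Q_j$. By convexity of the reciprocal,

$$1+\gamma=\mathrm E_0\frac{Q_1^2}{\bar Q}\le\frac1t\sum_l\mathrm E_0\frac{Q_1^2}{Q_l}\le\Big\{1+\mathrm E_0\frac{(q_1-q_2)^2}{q_2}\Big\}^{k/2}\le\Big(1+\frac{16\epsilon^2}t\Big)^{k/2}\le e^{8\epsilon^2/\delta}. \tag{20}$$

Here we used $q\ge1/2$, $\|\nabla_wq\|^2\le2\epsilon^2$ and $\mathrm E\|\xi_1-\xi_2\|^2=4$. The same bound holds for $t\,\mathrm E\sum_j\pi_j^2$. So, if $k$ is odd, the unpaired coordinate adds only $O(1/(kt))$ to the right side of (19).

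*Step 4: the gain.* Let $v_j$ stand for either $\zeta_j$ or $e_\theta'\xi_j$. Given all the data and the other angles, $\theta$ has density $\sum_j\omega_jq_j$. Let $\mathrm E_1$ treat this angle alone as an independent uniform variable. With $\underline q:=\min_jq_j\ge1/2$, we obtain

$$t\,\mathrm E\Big(\sum_j\pi_jv_j\Big)^2=t\,\mathrm E_1\frac{(\sum_j\omega_jq_jv_j)^2}{\sum_j\omega_jq_j}\le\mathrm E_1\frac{(A+B)^2}{\underline q},$$

where $A:=t^{-1/2}\sum_jq_jv_j$ and $B:=\sqrt t\sum_j(\omega_j-1/t)q_jv_j$.

Condition on $\theta$ and the data of the fixed pair. By exchangeability of the $\omega_j$, the variable $B$ has mean zero and variance at most $\gamma\sum_jq_j^2v_j^2/(t-1)$. For $t\ge10$, the last expectation is therefore at most $\mathrm E_1(A^2/\underline q)+5\gamma$.

By rotational invariance, we may take $\theta=0$ in this term. Writing $w=(w_1,w_2)'$ and $q=1+\epsilon(\cos w_2-\cos w_1)$, Taylor's formula gives

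$$A=q\,t^{-1/2}\sum_jv_j-(\nabla_wq)'\,t^{-1}\sum_j\xi_jv_j+O\Big(t^{-3/2}\sum_j\|\xi_j\|^2|v_j|\Big).$$

Thus $A$ has a bounded fourth moment, and $\underline q-q\to0$ in probability. The central limit theorem and the law of large numbers then give the limit of $\mathrm E_1(A^2/\underline q)$, with $w\sim\mathrm N(0,I_2)$. For $v_j=\zeta_j$, it is $\mathrm Eq=1$. For $v_j=e_0'\xi_j$, it is

$$\mathrm E\frac{(qw_1-\epsilon\sin w_1)^2}q\le\mathrm E(qw_1^2)-2\epsilon\,\mathrm E(w_1\sin w_1)+2\epsilon^2=1-\epsilon e^{-1/2}+2\epsilon^2,$$

because $\mathrm E\cos w_2=\mathrm E(w_1\sin w_1)=e^{-1/2}$ and $\mathrm E(w_1^2\cos w_1)=0$. By (19) and (20),

$$\limsup tV\le2-\epsilon e^{-1/2}+2\epsilon^2+10\,(e^{8\epsilon^2/\delta}-1),$$

which is less than 2 for sufficiently small $\epsilon$. □
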